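\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}

\title{Post-Experiment Decisions without a Prior:\\
A Fixed Rollout Cost Can Create a Stein Paradox\\ in Dimension Seven}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent After an experiment, a firm decides whether to pay a fixed cost to roll out an intervention and, if so, how to deploy it. We ask when the rule that plugs the unbiased estimate into both decisions can be improved whatever the true effects are. We consider a Gaussian estimate of $d\ge2$ effects with known covariance, a payoff that is linear in the effects, and a compact convex set of deployments that excludes zero and has a smooth, positively curved boundary. With no rollout cost, the plug-in rule is known to be admissible in every dimension. We prove that with any positive rollout cost it is admissible if and only if $d\le6$. For $d\ge7$ we construct a rule with strictly smaller expected regret at every parameter value. The improvement requires both decisions: in no dimension can the plug-in rule be dominated by adjusting only the rollout or only the deployment. It can also be large. In an explicit family with $d\to\infty$, a dominating rule reduces the regret near zero effect from order $d$ to an exponentially small quantity.
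\end{abstract}

\section{Introduction}

A firm with many stores, regions or customer segments usually learns from an experiment one noisy effect for each of them. It then makes a single decision to adopt or abandon the intervention, followed by a deployment decision that favors the segments where the intervention looks best. Two examples show the structure.
\begin{enumerate}
\item A grocer tests a markdown system in several regions. Adoption requires a company-wide license. Once it is paid for, the grocer shifts usage among regions, within a limit on the total departure from a standard plan.
\item A carrier tests routing software at several depots. Adoption requires a one-time integration expense, after which the carrier chooses how much volume each depot sends through the software.
\end{enumerate}
The usual practice, \emph{Predict-Then-Optimize} (PTO), selects the deployment that is best for the estimated effects and rolls out when its estimated value exceeds the cost. That value is biased upward by the optimizer's curse \citep{sw}, so PTO approves some interventions that are worthless. A higher hurdle prevents some of these mistakes, but it also rejects some profitable interventions.

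\citet{hyz} resolve such trade-offs with a prior. For a scalar effect, their Predict-Adjust-Then-Rollout-Optimize (PATRO) method shifts the estimate by one constant for the rollout and by another for the downstream optimization, so as to minimize prior expected regret. They find that the two adjustments interact. Their work suggests a stronger question. \emph{Can two adjustments together improve on PTO for every value of the effects, when neither can do so alone?} Such an improvement would not depend on anyone's beliefs.

We answer this question for a Gaussian estimate of $d\ge2$ effects with known covariance, a linear payoff, and a compact convex feasible set $K$ with smooth, positively curved boundary. This is a setting in which PTO seems safe. \citet{bns} proved that, without a fixed cost, PTO is admissible for linear objectives over every compact set in every dimension. We obtain three findings.

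First, a rollout cost changes this conclusion. If the cost is positive and $0\notin K$, then PTO is admissible for $d\le6$ and inadmissible for $d\ge7$ (Theorem~\ref{thm:main}). The critical dimension is the same for all such costs, feasible sets and covariance matrices, and hence for all sample sizes. Second, under the same conditions the two adjustments are complements in a strict sense. Each PTO decision is unimprovable in every dimension while the other is held fixed, and no pair of constant shifts dominates PTO (Corollary~\ref{cor:both}). Third, the improvement can be almost the whole regret. In a family of problems with many segments, PTO rolls out an ineffective intervention with probability tending to one. A dominating rule does so with exponentially small probability (Theorem~\ref{thm:large}).

The dominating rule raises the hurdle and, when the evidence barely clears it, tilts the deployment so as to recover the profit lost on rejected rollouts. The main technical step makes this compensation valid for all effects at once. It uses a one-sided bound on the fourth derivative of the Gaussian likelihood along great circles. The matching admissibility proof uses Gaussian priors with an oscillating correction near the rollout threshold.

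Section~\ref{sec:lit} reviews related work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:single} and~\ref{sec:dual} treat single and dual adjustments. Section~\ref{sec:bench} measures the improvement over PTO, and Section~\ref{sec:conc} concludes. The Appendix contains the proofs.

\section{Literature Review}\label{sec:lit}

Our results connect work on post-estimation adjustment with work on the admissibility of data-driven decisions.

\subsection{Post-Estimation Adjustment and Rollout Decisions}

Linear downstream objectives are the standard setting for studying PTO \citep{eg}. For such objectives, \citet{yy} show that the plug-in rule is locally asymptotically minimax at smooth instances. \citet{abcw} improve on PTO asymptotically for single-stage rewards that satisfy a curvature condition. \citet{gr} and \citet{gk} obtain gains from shrinkage as the number of parameters grows. We seek instead an exact inequality between expected regrets at every parameter value.

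For a binary decision about one effect, threshold rules form an essentially complete class \citep{kr}, and a threshold is selected by a prior or a minimax criterion \citep{manski,fb}. We take the two-stage structure, and the idea of adjusting each stage separately, from \citet{hyz}. In their scalar Bayesian model the rollout cost is normalized to zero, and both adjustments vanish in the example whose reward is linear in the effect. They name heterogeneous effects as a direction for further work. With heterogeneous effects and no prior, we find that the cost cannot be normalized away and that linearity does not make adjustment unnecessary.

\subsection{Admissibility of Data-Driven Decisions}

The usual estimator of a normal mean is inadmissible under squared error from dimension three \citep{stein56}. \citet{brown} related this phenomenon to the transience of a diffusion. In the control problem, the flat-prior rule is admissible in dimension four but not five \citep{sz}; \citet{mpw} extend the admissibility part to several policy targets. \citet{dc} brought the question to stochastic optimization. The closest result to ours is Theorem~1.1 of \citet{bns}, quoted above, which covers our model when the rollout cost is zero. To our knowledge, neither the critical dimension under a positive cost nor the need to adjust both stages was known.

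We use three classical ideas: the limiting-prior method of \citet{blyth}, Gaussian integration by parts \citep{stein81}, and Brown's view of a uniform improvement as a flow arriving from infinity. Modifying a rule close to its nonsmooth set also appears in the improvement of the positive-part James--Stein estimator by \citet{ss}.

\section{The Model}\label{sec:model}

\subsection{Effect Estimation}

The intervention has an unknown effect $\tau_i$ in each of $d$ segments, and $\tau\in\R^d$ is unrestricted. Decisions are based on an estimate
\[
X\sim\mathcal N(\tau,\Sigma),
\]
where $\Sigma$ is known and positive definite. For instance, $X_i$ may be the difference between the treated and control means in segment $i$, with Gaussian errors of known variance.

\subsection{The Two-Stage Decision}

The status quo pays zero. A rollout costs $c$ and is followed by a deployment $u\in K\subset\R^d$, for a net payoff of $u\cdot\tau-c$.

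\begin{assumption}\label{ass}
We have $d\ge2$ and $c\ge0$. The set $K$ is compact and convex with nonempty interior, and its boundary is $C^\infty$ with positive Gaussian curvature.
\end{assumption}

\noindent\textit{Remarks.} Every ellipsoid qualifies, so $K$ may describe a quadratic limit on departures from a standard plan. The condition $0\notin K$, used in most of our results, says that the deployment cannot undo the rollout. Replacing $(X,\tau,K)$ by $(\Sigma^{-1/2}X,\Sigma^{-1/2}\tau,\Sigma^{1/2}K)$ preserves payoffs and all these conditions. We therefore take $\Sigma=I$ from now on.

\medskip
Let $h(x)=\max_{u\in K}u\cdot x$. For $x\ne0$ the maximizer is $\nabla h(x)$, so the PTO rule is
\[
D^\#(x)=\I\{h(x)>c\},\qquad u^\#(x)=\nabla h(x).
\]
It uses the unbiased estimate, which is the flat-prior case in \citet{hyz}. A general rule is a measurable map $(D,u):\R^d\to[0,1]\times K$, where $D$ is the probability of rollout. Because $K$ is convex, this also covers randomized deployments.

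\paragraph{Regret.} The expected regret of a rule and its \emph{gain} over PTO are
\[
\mathcal R(\tau;D,u)=(h(\tau)-c)_+-\E_\tau\big[D(X)\,(u(X)\cdot\tau-c)\big],\qquad
G(\tau)=\mathcal R(\tau;D^\#,u^\#)-\mathcal R(\tau;D,u).
\]
Both are continuous in $\tau$.

\begin{definition}
A rule \emph{dominates} PTO if $G\ge0$ everywhere and $G>0$ somewhere. PTO is \emph{admissible} if no rule dominates it.
\end{definition}

The average gain under a prior is bounded by one term for each stage. Let $\phi$ be the standard normal density on $\R^d$.

\begin{lemma}\label{lem:gap}
Let $\pi>0$ satisfy $\int(1+|\tau|)\pi\,d\tau<\infty$. Put $p=\pi*\phi$, $m(x)=x+\nabla p(x)/p(x)$, and
\begin{align*}
\cE^o(\pi)&=\int\big[h(m)-\nabla h(x)\cdot m\big]p\,dx,\\
\cE^r(\pi)&=\int\big[(\nabla h(x)\cdot m-c)_+-D^\#(x)\,(\nabla h(x)\cdot m-c)\big]p\,dx.
\end{align*}
Every rule satisfies $\int G\pi\le\cE^o(\pi)+\cE^r(\pi)$. The first term can be dropped if $u=u^\#$, and the second if $D=D^\#$.
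\end{lemma}

\section{Adjusting One Decision}\label{sec:single}

\subsection{The Rollout Decision Alone}

Suppose that the firm keeps its deployment model and changes only its approval criterion.

\begin{proposition}[Rollout Adjustment]\label{prop:r}
Suppose Assumption~\ref{ass} holds and $0\notin K$. In every dimension, no rule with $u=u^\#$ dominates PTO.
\end{proposition}

This covers significance requirements, safety margins and bias corrections of the estimated value $h(X)$. If any of them lowers the regret at some $\tau$, it raises the regret at another.

\subsection{The Operational Decision Alone}

\begin{proposition}[Operational Adjustment]\label{prop:o}
Suppose Assumption~\ref{ass} holds. In every dimension, no rule with $D=D^\#$ dominates PTO.
\end{proposition}

The reason is the one given by \citet{bns}. A centered Gaussian prior rescales the estimate, and rescaling a linear objective does not change its maximizer.

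\section{Adjusting Both Decisions}\label{sec:dual}

\subsection{The Critical Dimension}

\begin{theorem}[Admissibility of PTO]\label{thm:main}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(i)] If $c>0$ and $0\notin K$, then PTO is admissible if and only if $d\le6$. For $d\ge7$, a nonrandomized rule has strictly smaller expected regret than PTO at every $\tau\in\R^d$.
\item[(ii)] If $c=0$, or if $0$ is interior to $K$, then PTO is admissible in every dimension.
\end{enumerate}
\end{theorem}

The case $c=0$ is due to \citet{bns}. The theorem does not cover the borderline case $c>0$, $0\in\partial K$.

\subsection{Complementarity of the Two Adjustments}

\begin{corollary}[Both Adjustments Are Needed]\label{cor:both}
Suppose Assumption~\ref{ass} holds and $0\notin K$. A rule that dominates PTO changes each of the two decisions on a set of positive measure. Moreover, no rule $\big(D^\#(x+\delta^r),u^\#(x+\delta^o)\big)$ with constant $\delta^r,\delta^o\in\R^d$ dominates PTO.
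\end{corollary}

\paragraph{Intuition.} The following count is informal. Raise the hurdle by $\epsilon=r^{-k}$ when $|X|=r$. This helps when the rejected rollout is unprofitable and hurts otherwise. For large $r$, the rejected deployment $u$ is almost orthogonal to $X$, because $u\cdot X\approx c$. Directions orthogonal to $X$ are tangent to $K$ at $u$. The firm can therefore restore almost all of the lost exposure by tilting its deployments on nearby data that still clear the hurdle.

The component of $u$ along $X$, of size $c/r$, is not restored. Removing it acts like shrinkage toward the origin and gains about $c(d-3-k)r^{-k-2}$ per unit area of the threshold. Tilting over a band of width $w$ costs about $r\epsilon^2/w$, and the band must be thin relative to the noise. A net gain thus needs $3<k<d-3$, which is possible exactly when $d\ge7$.

\subsection{Construction of the Dominating Rule}\label{sec:rule}

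Let $c>0$ and $0\notin K$. Write
\[
r=|x|,\qquad \hat x=x/r,\qquad N=|\nabla h|,\qquad T=\nabla h-(h/r)\hat x,\qquad V=T/|T|^2 .
\]
Here $T$ is the part of $\nabla h$ orthogonal to $x$, and $N$ is bounded away from zero. The function $h$ takes both signs on the unit sphere, and $T=\nabla h\ne0$ on $M=\{\omega:|\omega|=1,\ h(\omega)=0\}$. The flow $\Theta(t,\omega)$ of $V$ from $\omega\in M$ stays on the unit sphere and satisfies $h(\Theta(t,\omega))=t$. On any region $0\le h(\hat x)\le t_0$ where $T\neq0$, it gives coordinates
\begin{equation}\label{eq:coord}
x=r\,\Theta(s/r,\omega),\qquad s=h(x),\qquad dx=\rho\,dr\,ds\,d\omega,\qquad \rho=r^{d-2}j(s/r,\omega),
\end{equation}
with $j$ smooth and positive. The derivatives $\partial_r$ and $\partial_s$ refer to these coordinates.

Fix $\beta\in(2/3,1]$, $k>3+\beta$, $A\ge1$ and a large radius $R$. For $r\ge R$ put
\[
\epsilon=r^{-k}(1-R/r),\qquad w=r^{-\beta},\qquad \ell=10Aw,
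\]
and define a thin slab and a wider layer just above the threshold:
\[
S=\{r>R,\ c<h\le c+\epsilon\},\qquad \cL=\{r>R,\ c<h<c+\ell\}.
\]

\paragraph{Step A (rollout).} Roll out if $h(x)>c$ and $x\notin S$.

\paragraph{Step B (operations).} For $c\le s\le c+1$ define
\[
P(r,s,\omega)=\int_c^{\min(s,\,c+\epsilon)}\frac{s'}{r}\,\rho(r,s',\omega)\,ds',\qquad F(r,\omega)=P(r,c+1,\omega),\qquad F'=\partial_rF,
\]
\[
B=\tfrac12\min\Big(\frac{s-c}{\epsilon},1\Big)+\tfrac12\min\Big(\frac{s-c}{\ell},1\Big),\qquad \Xi=\frac{\partial_rP-BF'}{\rho}.
\]
Let $J_1=\Xi V$ on $\cL\setminus S$, and $J_1=0$ elsewhere. For $y\in S$, let $y_t$ be the unit-speed great circle on the sphere of radius $|y|$ that leaves $y$ in the direction $T(y)$. With $w=w(|y|)$, put
\[
\chi(t)=\frac1w\Big(9\,\I_{[w,\,4w/3]}(t)-\tfrac92\,\I_{[2w,\,8w/3]}(t)+\I_{[3w,\,4w]}(t)\Big).
\]
Define $J_2$ by requiring that, for all continuous compactly supported vector fields $\Phi$,
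\begin{equation}\label{eq:J2}
\int J_2\cdot\Phi\,dx=\int_S\frac{N^2+\Xi}{|T|}(y)\int_0^{4w}\chi(t)\,\dot y_t\cdot\Phi(y_t)\,dt\,dy .
\end{equation}
Finally, set $J=J_1+J_2$ and deploy
\begin{equation}\label{eq:u}
u=\nabla h+J-2A|J|^2\hat x .
\end{equation}
The field $J_2$ restores the exposure given up on $S$. The field $J_1$ spreads the resulting gain across the layer, and the last term keeps $u$ in $K$.

\begin{proposition}[Gain from the Dual Adjustments]\label{prop:gain}
Suppose Assumption~\ref{ass} holds, $c>0$ and $0\notin K$. Suppose also that, for some $A_1\ge1$:
\begin{enumerate}
\item[(C1)] Every boundary point of $K$ lies on a ball of radius $1/A$ contained in $K$. Also $N\le A$ and $\|\nabla^2h\|\le A/r$, and $|T|\ge1/A$ whenever $0\le h(\hat x)\le(c+1)/R$.
\item[(C2)] Almost everywhere on $\cL$, $\ F'\ge A_1^{-1}r^{-k-2}\rho$ and $F'+|\partial_rP|\le A_1r^{\beta-k}\rho$.
\item[(C3)] For every measurable $f\ge0$, $\ \int_S\int_0^{4w}f(y_t)\,dt\,dy\le A_1\int r^{-k}f\,dx$.
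\end{enumerate}
There are $R_0$ and $\eta_0\in(0,1)$, depending only on $(\beta,k,A,A_1)$, such that for $R\ge R_0$ the rule is well defined and feasible, and
\[
G(\tau)\ge\eta_0\int_{\cL}r^{\beta-k-2}\,\phi(x-\tau)\,dx>0\qquad\text{for all }\tau\in\R^d .
\]
\end{proposition}

For $d\ge7$, the conditions hold with $\beta=0.7$, $k=3.8$ and all large $R$ (Appendix~\ref{app:seven}).

\section{Benchmarking against PTO}\label{sec:bench}

In a fixed dimension, the rule above changes PTO only on a thin and distant set, and its gain is very small. With many segments, that small gain is enough to pay for a much larger change.

\begin{theorem}[Size of the Improvement]\label{thm:large}
Let $\Sigma=I$, $K=\{u:\sum_{i=1}^d(u_i-1)^2\le d/4\}$ and $c=0.48\,d$. There is an absolute constant $\eta>0$ such that, for all sufficiently large $d$, some nonrandomized rule $(D,u)$ satisfies:
\begin{enumerate}
\item[(i)] $\mathcal R(\tau;D,u)<\mathcal R(\tau;D^\#,u^\#)$ for every $\tau\in\R^d$;
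\item[(ii)] $\mathcal R(\tau;D,u)\le e^{-\eta d}$ and $\mathcal R(\tau;D^\#,u^\#)\ge0.47\,d$ whenever $|\tau|\le\sqrt d/200$.
\end{enumerate}
\end{theorem}

Here each segment has standard intensity one, and the root-mean-square departure from it is at most one half. At $\tau=0$, optimizing over pure noise gives an estimated value near $0.5d$. PTO therefore almost always pays $0.48d$ for an intervention that does nothing. By Proposition~\ref{prop:r}, every approval criterion that avoids this loss does worse than PTO at some other $\tau$. Theorem~\ref{thm:large} shows that the trade-off disappears when the deployment may change too.

\section{Conclusion}\label{sec:conc}

For Gaussian estimates with known covariance, linear payoffs, and smooth, positively curved feasible sets that exclude zero, a positive rollout cost makes PTO inadmissible exactly from dimension seven. Each decision remains unimprovable on its own. A firm whose approval and operations teams review their rules separately would thus find no uniform improvement, although one exists and can be large.

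We have not treated unknown covariance, nonlinear payoffs, or feasible sets with zero on their boundary. Theorem~\ref{thm:large} concerns one family of problems and requires large $d$. We do not know the largest attainable gain in moderate dimensions, and we do not claim that our dominating rules are themselves admissible.

\appendix
\section*{Appendix}

We use the following standard facts about convex bodies \citep[Sections 2.5 and 3.2]{schneider}. Under Assumption~\ref{ass}, $h$ is smooth away from $0$ and positively homogeneous of degree one. Its Hessian at $x$ annihilates $x$ and is positive definite on $x^\perp$. By Blaschke's rolling theorem, for large $A$ every boundary point lies on a ball of radius $1/A$ contained in $K$. At $\nabla h(x)$ this ball has center $\nabla h(x)-\hat x/A$, so
\begin{equation}\label{eq:feas}
\nabla h(x)+J-e\hat x\in K\qquad\text{whenever }J\perp x\text{ and }A|J|^2\le e\le1/A .
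\end{equation}
Throughout, $Z\sim\mathcal N(0,I)$.

\section{Proofs for Single Adjustments}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We have $\int\tau\,\phi(x-\tau)\pi(\tau)\,d\tau=m(x)p(x)$. Fubini's theorem gives
\[
\int G\pi=\int\big[D\,(u-u^\#)\cdot m+(D-D^\#)(u^\#\cdot m-c)\big]p\,dx .
\]
Now use $u\cdot m\le h(m)$, $u^\#\cdot m\le h(m)$ and $0\le D\le1$.
\end{proof}

If $G\ge0$ and $\pi_n\to1$ pointwise, Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\int G\,d\tau\le\liminf_n\int G\pi_n .
\end{equation}
Since $G$ is continuous, $\int G\,d\tau=0$ rules out domination.

\begin{proof}[Proof of Proposition~\ref{prop:r}]
Fix a smooth function $a$ with $a(t)=0$ for $t\le1$ and $a(t)=(d+2)\log t$ for $t\ge2$. For large $L$, put
\[
\kappa=\frac{c\,a'(r/L)}{L\,r\,N^2},\qquad q=\exp\{-a(r/L)+\kappa\,(h-c)\}.
\]
The function $\kappa$ vanishes for $r\le L$, and its derivatives of order $n\ge0$ are $O(r^{-2-n})$. Hence, uniformly in $L$, $q\asymp(1+r/L)^{-d-2}$ and the derivatives of $q$ of order $n$ are $O(L^{-n}q)$.

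Let $\mathcal Tf=(h-c)f+\nabla h\cdot\nabla f$. Since $\nabla h\cdot\hat x=h/r$,
\[
\mathcal Tq=(h-c)\,q\,\Big[1-\frac{a'(r/L)}{Lr}+\nabla h\cdot\nabla\kappa\Big]=(h-c)\,q\,\big(1+O(L^{-2})\big).
\]
Thus $(\mathcal Tq)_+-D^\#\mathcal Tq=0$ for large $L$.

We now choose a prior whose marginal is close to $q$. Let $\pi_L=\sum_{n<d}(-\Delta/2)^nq/n!$. Then $\pi_L=q\,(1+O(L^{-2}))$ is positive, has a finite first moment, and tends to $1$ pointwise. Let $H_tf(x)=\E f(x+\sqrt t\,Z)$. Differentiating $H_t\sum_{n<d}(-t\Delta/2)^nq/n!$ in $t$ gives, for $p=\pi_L*\phi$,
\[
p-q=\int_0^1\frac{(-t)^{d-1}}{(d-1)!}\,H_t(\Delta/2)^dq\,dt .
\]
Because $q(x+z)\le C(1+|z|)^{d+2}q(x)$, it follows that $|p-q|+|\nabla(p-q)|\le CL^{-2d}q$.

The integrand of $\cE^r(\pi_L)$ is $(\mathcal Tp)_+-D^\#\mathcal Tp\le|\mathcal T(p-q)|$. Therefore
\[
\cE^r(\pi_L)\le CL^{-2d}\int(1+r)\,q\,dx\le CL^{1-d}\to0 .
\]
Lemma~\ref{lem:gap} and \eqref{eq:fatou} finish the proof.
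\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:o}]
For $\pi=\phi$ we have $m=x/2$, so $\cE^o(\pi)=0$ and $\int G\phi\le0$. A continuous $G\ge0$ must then vanish.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:both}]
The first claim follows from Propositions~\ref{prop:r} and~\ref{prop:o}. So does the second when $\delta^o=0$. If $\delta^o\ne0$, choose a unit vector $\theta$, not parallel to $\delta^o$, with $h(\theta)>0$. At $\tau=t\theta$, both rules roll out except with probability exponentially small in $t$. Euler's identity and Taylor's formula give
\[
\theta\cdot\nabla h(\theta+z)=h(\theta+z)-z\cdot\nabla h(\theta+z)=h(\theta)-\tfrac12z^\top\nabla^2h(\theta)z+O(|z|^3).
\]
Applying this with $z=(Z+\delta^o)/t$ and with $z=Z/t$ yields
\[
G(t\theta)=-\frac1{2t}(\delta^o)^\top\nabla^2h(\theta)\,\delta^o+O(t^{-2}),
\]
which is negative for large $t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Admissibility}

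Let $g$ be smooth and bounded, with bounded first and second derivatives. For small $\delta>0$, take
\[
\pi_\delta(\tau)=\exp\Big\{-\frac{\delta|\tau|^2}{2(1-\delta)}\Big\}\big(1+\delta g(\tau)\big).
\]
Then $\pi_\delta\to1$ as $\delta\to0$. With $Y=(1-\delta)x+\sqrt{1-\delta}\,Z$, Gaussian conjugacy gives
\[
p(x)=(1-\delta)^{d/2}e^{-\delta r^2/2}\big(1+\delta\,\E g(Y)\big).
\]
Hence $p\le2e^{-\delta r^2/2}$ and, uniformly in $x$,
\begin{equation}\label{eq:m0}
m(x)=(1-\delta)x+\delta\,\E\nabla g\big((1-\delta)x+Z\big)+O(\delta^2).
\end{equation}

\paragraph{Part (ii).} Take $g=0$, so that $m=(1-\delta)x$ and $\cE^o=0$. The integrand of $\cE^r$ is at most $\delta c$ and vanishes outside $\{c<h<c/(1-\delta)\}$. This set is empty if $c=0$. It stays bounded as $\delta\to0$ if $0$ is interior to $K$. So $\cE^r\to0$, and \eqref{eq:fatou} applies.

\paragraph{Part (i) for $d\le6$.} Fix $\eta>0$. Below, $C$ depends only on $K$ and $c$, while the constants in $O(\cdot)$ may also depend on $\eta$.

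\emph{Step 1: a profile.} There is $\varphi\in C_c^\infty(\R)$ such that $\lambda(t)=\E\varphi'(t+Z_1)$ satisfies
\[
\lambda(0)=1,\qquad\int\lambda^2\le\eta .
\]
To see this, take a real even $\lambda_0$ with $\lambda_0(0)=1$ whose Fourier transform lies in $C_c^\infty(\R\setminus\{0\})$. After a dilation, $\int\lambda_0^2<\eta$. The function with Fourier transform $\hat\lambda_0(y)e^{y^2/2}/(iy)$ is real and Schwartz, and it produces $\lambda_0$. Cut it off far from the origin and renormalize. The resulting $\lambda$ is a Schwartz function.

\emph{Step 2: the posterior mean.} Put $\sigma=(h-c)/N$ and $\nu=\nabla h/N$. Let $g=c\,\varphi(\sigma)/N$ for $r\ge1$, extended smoothly to $\R^d$. The functions $N$ and $\nu$ are homogeneous of degree zero. So $g$ and its derivatives are bounded, and
\[
\nabla g=(c/N)\,\varphi'(\sigma)\,\nu+O(1/r).
\]
For $|z|\le|y|/2$,
\[
\sigma(y+z)=\big(\sigma(y)+\nu(y)\cdot z\big)\big(1+O(|z|/|y|)\big)+O(|z|^2/|y|).
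\]
Both $\varphi'(\sigma(y+z))$ and $\varphi'(\sigma(y)+\nu(y)\cdot z)$ vanish unless $|\sigma(y)|=O(1+|z|)$. They therefore differ by $O((1+|z|)^2/|y|)$. It follows that $\E\nabla g(y+Z)$ equals the value of $(c/N)\lambda(\sigma)\nu$ at $y$, up to $O(1/|y|)$.

Also $\sigma((1-\delta)x)=(1-\delta)\sigma(x)-\delta c/N$, and this change of argument alters $\lambda$ by $O(\delta)$. With $e=\delta+1/r$, equation \eqref{eq:m0} becomes
\begin{equation}\label{eq:m}
m=(1-\delta)x+\delta\,(c/N)\,\lambda(\sigma)\,\nu+O(\delta e),\qquad r\ge1 .
\end{equation}

\emph{Step 3: the two integrands.} Expanding $h$ around $(1-\delta)x$ gives, for small $\delta$,
\[
h(m)-\nabla h(x)\cdot m\le C\delta^2\lambda(\sigma)^2/r+O(\delta^2e^2/r).
\]
Since $\lambda(\sigma)-1=O(|h-c|)$, equation \eqref{eq:m} also gives
\[
\nabla h(x)\cdot m-c=(1-\delta)(h-c)+\delta c\,(\lambda(\sigma)-1)+O(\delta e)=(1+O(\delta))(h-c)+O(\delta e).
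\]
So the bracket in $\cE^r$ vanishes unless $|\sigma|=O(\delta e)$, and it is then $O(\delta e)$.

\emph{Step 4: integration.} On the unit sphere, $\sigma(r\theta)/r$ converges smoothly as $r\to\infty$ to $h/N$, for which $0$ is a regular value. By the coarea formula there are $r_1\ge1$ and $t_1>0$, independent of $\eta$, such that
\[
\int_{\{|x|=r,\ |\sigma|\le t_1r\}}f(\sigma)\le Cr^{d-2}\int_\R f\qquad\text{for all }r\ge r_1\text{ and }f\ge0 .
\]
Where $|\sigma|>t_1r$ we have $\lambda(\sigma)^2=O(e^2)$. The ball $r\le r_1$ contributes $O(\delta)$, because both brackets are at most $C|m-x|$. Thus, for $d\le6$,
\begin{align*}
\cE^o+\cE^r&\le C\eta\,\delta^2\int_1^\infty r^{d-3}e^{-\delta r^2/2}\,dr
+O\Big(\delta^2\int_1^\infty(\delta^2+r^{-2})\,r^{d-2}e^{-\delta r^2/2}\,dr\Big)+O(\delta)\\
&\le C\eta+O(\delta^{1/2}).
\end{align*}
If $G\ge0$, Lemma~\ref{lem:gap} and \eqref{eq:fatou} give $\int G\le C\eta$. Since $\eta$ is arbitrary, $G=0$. \qed

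\section{Proof of Proposition~\ref{prop:gain}}

Here $C$ depends only on $(\beta,k,A,A_1)$, and $R$ is large in terms of these numbers. In particular $\epsilon<w/(2A)$ and $\ell<1$. Fix $\tau$ and write
\[
\gamma(x)=\phi(x-\tau),\qquad b(x)=\tau\cdot x/r^2,\qquad \xi=1-(h-c)/\ell,\qquad \mu=r^{\beta-k-2}.
\]
Note that $0<\xi<1$ on $\cL$ and that $\tau\gamma=x\gamma+\nabla\gamma$.

\paragraph{Step 1: feasibility.} Let $y\in S$. By (C1), the function $t\mapsto h(y_t)$ has initial derivative $|T(y)|\ge1/A$ and second derivative bounded by $2A/r$. So its derivative lies in $[1/(2A),A]$ for $0\le t\le4w$. The arc therefore stays in $\cL\cap\{\xi\ge1/2\}$, and it lies outside $S$ for $t\ge w$.

By (C2), $|\Xi|\le A_1r^{\beta-k}$, so the weight $(N^2+\Xi)/|T|$ lies in $[0,C]$ on $S$. By (C3), the vector measure in \eqref{eq:J2} has a density with $|J_2|\le Cr^{-k}/w$. This density is orthogonal to $x$, because $\dot y_t\perp y_t$. It vanishes outside $(\cL\setminus S)\cap\{\xi\ge1/2\}$. On $\cL\setminus S$ we have $P=F$ and hence $\Xi=\xi F'/(2\rho)$. Altogether, $J$ vanishes outside $\cL\setminus S$, and there
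\begin{equation}\label{eq:Jbound}
J\perp x,\qquad |J|\le C\xi\,r^{\beta-k}.
\end{equation}
By \eqref{eq:feas}, $u\in K$.

\paragraph{Step 2: an identity for the gain.} In the coordinates \eqref{eq:coord}, $\partial_sx=V$ and $\partial_rx=\hat x-(s/r)V$. Since $N^2=|T|^2+s^2/r^2$, we get
\[
\nabla h\cdot\nabla\gamma=N^2\partial_s\gamma+(s/r)\,\partial_r\gamma .
\]
Using $\tau\gamma=x\gamma+\nabla\gamma$ in the definition of $G$ gives
\begin{equation}\label{eq:G0}
G=-\int_S(s-c)\gamma\,dx-\int_S\Big(N^2\partial_s\gamma+\frac sr\,\partial_r\gamma\Big)dx+\int J\cdot\nabla\gamma\,dx-2A\int|J|^2\,r\,b\,\gamma\,dx .
\end{equation}

Fix $\omega$ and integrate over the strip $r>R$, $c<s<c+1$. The function $P$ is locally Lipschitz, grows polynomially, and vanishes on $r=R$ and on $s=c$. Integration by parts gives
\begin{align*}
\iint(\partial_rP\,\partial_s\gamma-\partial_sP\,\partial_r\gamma)\,ds\,dr&=\int F'\,\gamma|_{s=c+1}\,dr,\\
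\iint BF'\,\partial_s\gamma\,ds\,dr&=\int F'\,\gamma|_{s=c+1}\,dr-\iint F'\,\partial_sB\;\gamma\,ds\,dr .
\end{align*}
In the strip, $\partial_sP=(s/r)\rho\,\I_S$, and $\Xi=0$ outside $\cL$. Subtracting and integrating over $\omega$, we obtain
\[
\int_{\cL}\Xi\,\partial_s\gamma\,dx-\int_S\frac sr\,\partial_r\gamma\,dx=\int_{\cL}\frac{F'}{2\ell\rho}\,\gamma\,dx+\int_S\frac{F'}{2\epsilon\rho}\,\gamma\,dx .
\]
Substitution in \eqref{eq:G0} yields
\begin{equation}\label{eq:G1}
G=\int_{\cL}\frac{F'}{2\ell\rho}\,\gamma+\int_S\Big(\frac{F'}{2\epsilon\rho}-(s-c)\Big)\gamma+W-2A\int|J|^2\,r\,b\,\gamma,
\end{equation}
where
\[
W=\int J_2\cdot\nabla\gamma-\int_S(N^2+\Xi)\,\partial_s\gamma .
\]
By (C2), the first term of \eqref{eq:G1} is at least $(20AA_1)^{-1}\int_{\cL}\mu\gamma$. The second is nonnegative, because $s-c\le\epsilon$ on $S$ and $\epsilon^2\le r^{-2k}\le r^{-k-2}/(2A_1)$.

\paragraph{Step 3: a lower bound on $W$.} For $y\in S$ let $f(t)=\gamma(y_t)$, which is a constant multiple of $e^{\tau\cdot y_t}$. Put $a=\tau\cdot\dot y_t$ and $b=b(y_t)$. Since $\ddot y_t=-y_t/r^2$, we have $f'=af$, $a'=-b$ and $b'=a/r^2$. Hence
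\begin{equation}\label{eq:fourth}
f^{(4)}/f=a^4-(6b+4r^{-2})\,a^2+3b^2+br^{-2}\ \ge\ -(3b_++2)^2-1 .
\end{equation}
The lower bound does not involve $a$, which is why the argument works for every $\tau$.

For $\alpha>0$,
\[
3f'(\alpha)-3f'(2\alpha)+f'(3\alpha)-f'(0)=\int_{[0,\alpha]^3}f^{(4)}(t_1+t_2+t_3)\,dt_1\,dt_2\,dt_3 .
\]
The right side integrates $f^{(4)}$ against a kernel on $[0,3\alpha]$ with values in $[0,\alpha^2]$. Averaging over $\alpha\in[w,4w/3]$ and using \eqref{eq:fourth} gives
\[
\int\chi f'\,dt-f'(0)\ge-Cw^2\int_0^{4w}\big(1+b(y_t)_+^2\big)\gamma(y_t)\,dt .
\]
Multiply by the nonnegative weight $(N^2+\Xi)/|T|$ and integrate over $S$. Since $f'(0)=|T|\,\partial_s\gamma(y)$, the left side becomes $W$. By (C3), and since the arcs lie in $\cL\cap\{\xi\ge1/2\}$,
\[
W\ge-C\int_{\cL}r^{-k-2\beta}\,\xi^2(1+b_+^2)\,\gamma .
\]
Combining this with \eqref{eq:Jbound} and \eqref{eq:G1},
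\begin{equation}\label{eq:G2}
G\ge\frac1{20AA_1}\int_{\cL}\mu\gamma-C\big(R^{2-3\beta}+R^{3+\beta-k}\big)\int_{\cL}\mu\,\xi^2(1+b_+^2)\,\gamma .
\end{equation}

\paragraph{Step 4: removing $b$.} A ray $\{r\theta\}$ that meets $\cL$ does so in a bounded interval $I$ of radii. On $I$,
\[
\xi=1-(rh(\theta)-c)\,r^\beta/(10A).
\]
So $\xi$ vanishes at the right endpoint and $|d\xi/dr|\le r/10+1/r$. The map $r\mapsto\tilde r=r+\xi/r$ therefore has derivative at least $1/2$ and sends $I$ into itself. Moreover,
\begin{equation}\label{eq:shift}
\gamma(\tilde r\theta)/\gamma(r\theta)=\exp\{\xi b-\xi-\xi^2/(2r^2)\}\ge e^{\xi b-2}.
\end{equation}
Thus $\xi^2b_+^2\,\gamma(r\theta)\le C\gamma(\tilde r\theta)$. Also $\mu(r)\le C\mu(\tilde r)$ and $r^{d-1}\le\tilde r^{\,d-1}$. A change of variables on each ray gives
\[
\int_{\cL}\mu\,\xi^2b_+^2\,\gamma\le C\int_{\cL}\mu\gamma .
\]
Both exponents of $R$ in \eqref{eq:G2} are negative. The proposition follows with $\eta_0=1/(40AA_1)$. \qed

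\section{Proof of Theorem~\ref{thm:main}: Inadmissibility}\label{app:seven}

Let $d\ge7$, $c>0$ and $0\notin K$. Take $\beta=0.7$ and $k=3.8$. We verify (C1)--(C3) with $A$ and $A_1$ independent of $R$.

Condition (C1) holds for a suitable $A$ and all large $R$. This follows from homogeneity, the rolling theorem, and the fact that $T\ne0$ on the compact set $M$.

For (C2), differentiate $F$ to get
\begin{equation}\label{eq:Fprime}
F'=\epsilon'\,\frac{s\rho}{r}\Big|_{s=c+\epsilon}+\int_c^{c+\epsilon}\frac{s\rho}{r}\,\partial_r\log(\rho/r)\,ds .
\end{equation}
By \eqref{eq:coord}, $\partial_r\log(\rho/r)=(d-3)/r+O(r^{-2})$. Across the layer, $s$ and $\rho$ vary by factors $1+o(1)$ as $R\to\infty$. Hence, uniformly on $\cL$,
\[
F'/\rho=c\,r^{-k-2}\big[(d-3-k)(1-R/r)+R/r+o(1)\big].
\]
The bracket lies between two positive constants, because $d-3-k\ge0.2$. On $S$ we have $\partial_rP=O(\epsilon r^{-2}\rho)$, and on $\cL\setminus S$ we have $\partial_rP=F'$. This proves (C2).

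For (C3), let $M_{r,s}=\{y:|y|=r,\ h(y)=s\}$. The map $(y,t)\mapsto y_t$ is the normal exponential map of $M_{r,s}$ in the sphere of radius $r$. After scaling by $1/r$, these hypersurfaces belong to a compact smooth family of level sets near $M$. They therefore have tubular neighborhoods of a common width, on which this map is injective with Jacobian at least $1/2$. The scaled arcs have length $4w/r\to0$. So for large $R$,
\[
\int_{M_{r,s}}\int_0^{4w}f(y_t)\,dt\le2\int_{|x|=r}f .
\]
Integrate over $c<s\le c+\epsilon$ and $r>R$. The coarea formula and $|T|\ge1/A$ give (C3) with constant $2A$. Proposition~\ref{prop:gain} now gives $G>0$ everywhere. \qed

\section{Proof of Theorem~\ref{thm:large}}

Divide payoffs by $\sqrt d$ and rotate. Then $K$ is the ball of radius $1/2$ around $e_1$, $c=0.48\sqrt d$ and $h=x_1+r/2$. With $v=x_1/r$, we have $T=e_1-v\hat x$ and $|T|^2=1-v^2$. All constants below are absolute, and $d$ is large.

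\paragraph{Step 1: a gain near the threshold.} We apply Proposition~\ref{prop:gain} with $\beta=1$, $k=5$, $A=2$ and $R=1.01\sqrt d$. On the region in (C1) we have $v=s/r-1/2\in[-1/2,0]$, so (C1) holds. There $\rho$ is proportional to $r^{d-2}(1-v^2)^{(d-3)/2}$. Hence
\[
0\le\partial_s\log\rho\le\frac dr,\qquad
\partial_r\log(\rho/r)=\frac{d-3}{r}\Big[1+\frac{v(v+1/2)}{1-v^2}\Big],
\]
and the bracket lies in $[11/12,1]$. Since $\ell=20/r$ and $d\le r^2$, the density $\rho$ varies by a factor at most $e^{20}$ across the layer. Across the slab, $s\rho$ varies by a factor $1+o(1)$. So \eqref{eq:Fprime} gives
\[
F'/\rho\asymp c\,r^{-7}\big[R/r+d\,(1-R/r)\big],\qquad |\partial_rP|/\rho\le Cc\,d\,r^{-7}.
\]
As $c\ge1$ and $cd\le r^3$, condition (C2) holds.

The arcs $y_t$ are the coordinate lines on which only $s$ varies, and $ds/dt=|T|\ge1/2$ along them. The bound on the variation of $\rho$ then gives (C3). We obtain a rule with $G\ge\eta_0\int_{\cL}r^{-6}\gamma$, where $\gamma=\phi(\cdot-\tau)$.

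\paragraph{Step 2: spreading the gain.} Let $\Omega=\{r>R,\ h>c\}$ and $v_c(r)=c/r-1/2$. Then $-1/2<v_c<0$, and $v>v_c$ on $\Omega$. With $v_-=\max(-v,0)$, define
\[
\psi(v)=\exp(d\,v_-^2-2v),\qquad \zeta=\min\big\{(2(h-c)/\ell-1)_+,\,1\big\},\qquad
g=\frac{\eta_0}{2}\,r^{-7}\,\zeta\,\frac{\psi(v)}{\psi(v_c)}\,\I_\Omega .
\]
On $\Omega$, the ratio $\psi(v)/\psi(v_c)$ lies in $[e^{-3-dv_c^2},1]$. Also $g=0$ on $S$. Add $gT-2Ag^2\hat x$ to the deployment \eqref{eq:u}. The result is feasible by \eqref{eq:feas}, since $|J+gT|^2\le2|J|^2+2g^2$. Integrating by parts on each sphere, the gain changes by
\[
-\int\operatorname{div}(gT)\,\gamma-2A\int g^2\,r\,b\,\gamma,\qquad b=\tau\cdot x/r^2 .
\]
For $-1/2\le v\le1$,
\[
-\operatorname{div}(\psi(v)T)=\frac{\psi(v)}r\big[(1-v^2)(2d\,v_-+2)+(d-1)v\big]\ge\frac{\psi(v)}r .
\]
Together with $T\cdot\nabla\zeta\le(2/\ell)\,\I_{\cL}$, this gives
\[
-\operatorname{div}(gT)\ge g/r-\tfrac12\eta_0\,r^{-6}\,\I_{\cL}.
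\]

Moving outward along a ray in $\Omega$, the factor $\zeta$ does not decrease and $|\frac{d}{dr}\log\psi(v_c)|\le(d+2)c/r^2\le r$. Thus $g(x)\le Cg(x+\hat x/r)$. As in \eqref{eq:shift}, $b\gamma(x)\le C\gamma(x+\hat x/r)$. A change of variables on each ray, and the bound $g\le r^{-7}$, give
\[
2A\int g^2\,r\,b\,\gamma\le C\int g^2\,r\,\gamma\le\frac12\int\frac gr\,\gamma .
\]
Since $\zeta=1$ on $\Omega\setminus\cL$, the modified rule has gain at least
\begin{equation}\label{eq:spread}
\frac{\eta_0}2\int_{\cL}r^{-6}\gamma+\frac12\int\frac gr\,\gamma\ \ge\ \eta_1\int_\Omega r^{-8}e^{-dv_c^2}\,\gamma
\end{equation}
for some absolute $\eta_1>0$.

\paragraph{Step 3: rejecting data that look like noise.} Write $x=(x_1,x_\perp)$. Let $z(x)=(x_1,|x_\perp|)$, $z_0=(0,\sqrt d)$ and
\[
Q=\{x:\ |z(x)-z_0|\le\sqrt d/100\}.
\]
On $Q$ we have $r\le R$ and $h\ge0.485\sqrt d>c$. So the rule of Step 2 agrees with PTO on $Q$ and rolls out there. Our final rule is the same, except that it does not roll out on $Q$. This lowers the gain by at most $(h(\tau)-c)_+\PP_\tau(X\in Q)$. By \eqref{eq:spread}, part (i) holds when $h(\tau)\le c$.

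For the remaining case we use the Gaussian Poincar\'e and concentration inequalities \citep[Theorems 3.20 and 5.6]{blm}. They state that a $1$-Lipschitz function $f$ satisfies $\operatorname{Var}f(X)\le1$ and $\PP(f(X)-\E f(X)\ge t)\le e^{-t^2/2}$ for $t\ge0$. Put
\[
\bar z=\big(\tau_1,\sqrt{d+|\tau_\perp|^2}\big),\qquad \Lambda=|\bar z-z_0| .
\]
Since $\E|X_\perp|^2=d-1+|\tau_\perp|^2$, the variance bound gives $\E|z(X)-\bar z|^2\le3$. In particular, the $1$-Lipschitz function $|z(X)-z_0|$ has mean within $2$ of $\Lambda$.

Suppose $h(\tau)>c$. We have $\tau_1\le\Lambda$ and $d+|\tau|^2=|\bar z|^2\le(\sqrt d+\Lambda)^2$. Therefore
\[
0.48\sqrt d<h(\tau)\le\Lambda+\tfrac12\big(2\sqrt d\,\Lambda+\Lambda^2\big)^{1/2}.
\]
This forces $\Lambda>\sqrt d/6$, and then $h(\tau)\le6\Lambda$. By concentration, the loss from rejecting $Q$ is at most
\[
6\Lambda\exp\{-(0.94\Lambda-2)^2/2\}\le6\Lambda\,e^{-0.43\Lambda^2}.
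\]

Next, $h(X)\ge\nabla h(\tau)\cdot X$ implies $\PP_\tau(h(X)>c)\ge1/2$. By Markov's inequality, the event $\{h(X)>c,\ |z(X)-\bar z|\le4\}$ has probability at least $1/4$. Since $|\tau|\ge2c/3=0.32\sqrt d$, we have $|\bar z|\ge1.04\sqrt d$. On this event, therefore, $R<r\le\sqrt d+\Lambda+4\le8\Lambda$ and
\[
\sqrt d\,|v_c(r)|\le0.02\sqrt d+0.48\,(r-\sqrt d)\le0.61\Lambda .
\]
So \eqref{eq:spread} is at least $\tfrac14\eta_1(8\Lambda)^{-8}e^{-0.38\Lambda^2}$. For large $d$ this exceeds the loss for every $\Lambda>\sqrt d/6$. This proves (i).

\paragraph{Step 4: small effects.} Let $|\tau|\le\sqrt d/200$. Then $\Lambda\le|\tau|$, so
\[
\PP_\tau(X\notin Q)\le\exp\{-(\sqrt d/200-2)^2/2\}.
\]
In the original units, every rollout at such a $\tau$ loses between $0.4725d$ and $0.4875d$, and the best action is the status quo. PTO rolls out on $Q$, while our rule does not. This proves (ii). \qed

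\end{document}
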